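# The Optimal Trade-off Between Communication and Function Evaluations in Nonsmooth Distributed Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz convex-concave saddle point problems whose terms are stored at the nodes of a network and are accessed through a stochastic two-point oracle. Existing methods either divide the oracle calls among the nodes or minimize the number of communication rounds. We determine the whole trade-off between the two resources, on every connected network and up to logarithmic factors, when the dimension is large. The upper bound pools gradient estimates inside clusters of nodes and couples the clusters by sliding. It holds in every dimension, and on paths and grids it improves polynomially on both known approaches. The lower bound applies to all randomized algorithms with unrestricted messages; it uses oracle noise that is independent but not identically distributed. For centralized networks it shows that a method with substantially fewer than $\varepsilon^{-2}$ rounds needs essentially as many oracle calls per node as a single machine.

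**Keywords:** saddle point problems, distributed optimization, zero-order methods, lower bounds

## Introduction

Let $m\ge2$ nodes of a connected undirected network jointly solve

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y):=\frac1m\sum_{i=1}^m f_i(x,y),\qquad (x,y)\in\mathbb R^d. \tag{1}$$

Node $i$ observes only noisy values of the nonsmooth convex-concave function $f_i$. We ask what accuracy is attainable with $K$ communication rounds and $T$ oracle calls per node. In this section the Lipschitz constants and the radius of the domain equal one, and $D$ is the diameter of the network.

### Related work

Theorems 1 and 2 of [Chen, Lobanov, Rogozin, 2023] analyze an extragradient method applied to a smoothed version of (1). In the Euclidean setting they give accuracy $\varepsilon$ with $K=O(\sqrt d/\varepsilon^2)$, up to a network factor, and $T=O(d/(m\varepsilon^4))$.

Two better bounds follow by inserting the two-point estimator of [Shamir, 2017] into known methods. Running the method of [Dvinskikh et al., 2022] with a minibatch collected from all nodes gives the error

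$$O\big(\sqrt{D/K}+\sqrt{d/(mT)}\big). \tag{2}$$

Its second term is optimal [Duchi et al., 2015]. Sliding methods take many local steps per round. They were developed for minimization in [Lan, Lee, Zhou, 2020; Scaman et al., 2018] and for saddle points in [Kuruzov et al., 2022], and they give

$$O\big(\sqrt\chi/K+\sqrt{d/T}\big). \tag{3}$$

Here $\chi$ is the condition number of the gossip matrix, and $D=O(\sqrt\chi\log m)$. Bound (3) gains nothing from the number of nodes. For minimization, [Beznosikov, Gorbunov, Gasnikov, 2019] conjectured that its $d/\varepsilon^2$ calls per node are nearly optimal among methods with the optimal number of rounds.

Related trade-offs are known for smooth problems with first-order oracles. See [Woodworth et al., 2021; Novoselov et al., 2026] for the centralized case, and [Tyurin, Richtárik, 2024] for the use of nearby workers in decentralized nonconvex minimization. The parallel lower bounds of [Nemirovski, 1994; Bubeck et al., 2019] yield only $T^{-1/2}$ in our model, since they let one call reveal a whole gradient.

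### Our contribution

Let $\bar D=m^{-2}\sum_{i,j}\operatorname{dist}(i,j)$. For a set $C$ of nodes, let $\tau_C$ be the smallest radius of a network ball containing $C$. Define

$$\kappa(C)=\sqrt{\frac{\tau_C}{K}}+\sqrt{\frac d{|C|T}},\qquad \mathcal P=\min\sum_{C}\frac{|C|}{m}\kappa(C),\qquad \mathcal E=\frac{\bar D}{K}+\mathcal P, \tag{4}$$

where the minimum is over partitions of the nodes into clusters $C$. Theorem 1 attains the error $O(\mathcal E)$. Theorem 2 shows that, in high dimension, this is optimal up to logarithms on every network.

The two extreme partitions recover (2) and, up to a logarithm, (3). The intermediate partitions and the lower bound on $\mathcal P$ are the new parts. On a path with $m\ge1/\varepsilon$ nodes the comparison is as follows, with logarithms omitted.

| Method | Rounds $K$ | Calls per node $T$ |
|---|---|---|
| [Chen, Lobanov, Rogozin, 2023] | $m\sqrt d/\varepsilon^2$ | $d/(m\varepsilon^4)$ |
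| Minibatching (2) | $m/\varepsilon^2$ | $d/(m\varepsilon^2)$ |
| Sliding (3) | $m/\varepsilon$ | $d/\varepsilon^2$ |
| Theorem 1 | $m/\varepsilon$ | $d/(m\varepsilon^3)$ |

Since Theorem 1 also covers minimization, the conjecture above fails on long paths. By Theorem 2, its min-max version holds on centralized networks in our oracle model.

### Paper organization

The next two sections fix the model and recall the smoothing technique. The section "Zero-order Centralized and Decentralized Cluster Sliding" proves the upper bound, and the section "Lower bound" proves its optimality. The last section lists the limitations.

## Definitions and conditions

### Notation

Norms are Euclidean unless stated otherwise, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. We write $z=(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$. The set $\mathcal Z=\mathcal X\times\mathcal Y$ is convex and compact, contains $0$, and lies in the ball of radius $R$ around $0$.

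**Definition 1.** $\operatorname{gap}(\hat x,\hat y)=\max_{y\in\mathcal Y}f(\hat x,y)-\min_{x\in\mathcal X}f(x,\hat y)$.

**Condition 1.** Every $f_i$ is convex-concave on $\mathbb R^d$.

**Condition 2.** On $\mathcal Z$, the average $f$ is $\mu$-strongly convex-strongly concave. Its saddle point is denoted by $z^\star$.

**Condition 3.** In one call, node $i$ chooses $z,z'$ of norm at most $2R$ and receives $f_i(z,\xi)$ and $f_i(z',\xi)$. Here $\mathbb Ef_i(\cdot,\xi)=f_i$, the function $f_i(\cdot,\xi)$ is $M(\xi)$-Lipschitz, and $\mathbb EM(\xi)^2\le M^2$. Samples of different calls are independent. Their laws are fixed in advance but need not coincide.

**Definition 2.** A $(K,T)$-algorithm runs on the time interval $(0,1]$. Every node may call its oracle at the multiples of $1/T$. Neighbors exchange messages at the multiples of $1/K$, after any simultaneous call. The network is known, and messages, computation and shared randomness are unrestricted. One node outputs $\hat z\in\mathcal Z$.

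To avoid rounding, we take $K\ge4D$ and $T\ge4$ to be powers of two.

## Smoothing technique

Let $\tilde f_i(z)$ be the average of $f_i$ over the ball of radius $r\le R$ around $z$, and put $F_i=(\nabla_x\tilde f_i,-\nabla_y\tilde f_i)$. For $\mathbf e$ uniform on the unit sphere, set

$$g_i(z)=\frac d{2r}\big(f_i(z+r\mathbf e,\xi)-f_i(z-r\mathbf e,\xi)\big)(\mathbf e_x,-\mathbf e_y). \tag{5}$$

**Lemma 1** (cf. [Shamir, 2017]). *The function $\tilde f_i$ is convex-concave and $M$-Lipschitz, and $|\tilde f_i-f_i|\le rM$. Moreover, $\mathbb Eg_i(z)=F_i(z)$ and $\mathbb E\|g_i(z)\|^2\le2dM^2$.*

*Proof.* The first claims follow by averaging, and unbiasedness follows from the divergence theorem. The difference in (5) is an odd, $2rM(\xi)$-Lipschitz function of $\mathbf e$. By the Poincaré inequality on the sphere, its second moment is at most $4r^2M(\xi)^2/(d-1)$. □

## Zero-order Centralized and Decentralized Cluster Sliding

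### The method

We use units in which $M=R=1$. Fix a partition attaining $\mathcal P$ and a node $o$ with $\frac1m\sum_i\operatorname{dist}(i,o)\le\bar D$. Take a shortest-path tree rooted at $o$. For each cluster $C$, attach a virtual leaf to the center of a ball of radius $\tau_C$ containing $C$. The center simulates this leaf.

Put $\omega_C=|C|/m$. The weight $\omega_e$ of a tree edge is the sum of $\omega_C$ over the leaves below it, and subtrees of weight zero are deleted. Then

$$\sum_{\text{network edges}}\omega_e\le\bar D+\sum_C\omega_C\tau_C. \tag{6}$$

Each edge stores two vectors $p_e,s_e$. They define a penalty for each endpoint $\nu$,

$$\psi_{e,\nu}(z)=\tfrac12\|z-p_e\|^2\pm\langle s_e,z\rangle,$$

with the plus sign at the lower endpoint.

Let $n_C$ be the largest power of two not exceeding $\min\{T/4,K/(4\tau_C)\}$, and put

$$\sigma_C^2=1+\frac{dn_C}{|C|T},\qquad \eta_C=\frac1{\sigma_C\sqrt{n_C}}.$$

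Let $K_e=K$ for a network edge, and $K_e=\min\{K,n_C\}$ for the edge of leaf $C$.

**Algorithm 1.** Zero-order cluster sliding

Start from $p_e=s_e=z_C^0=0$ and run the following processes concurrently.

1. Each network vertex $\nu$ of the tree holds $z_\nu=\arg\min_{z\in\mathcal Z}\sum_{e\ni\nu}\omega_e\psi_{e,\nu}(z)$.
2. Cluster $C$ makes step $k=0,\dots,n_C-1$ during $(k/n_C,(k+1)/n_C]$. In the first quarter, the center sends $z_C^k$ to the members. In the middle half, each member computes $T/(2n_C)$ estimates (5) at $z_C^k$. In the last quarter, the center collects their mean $g_C^k$. With $e$ the edge of the leaf, it sets
$$z_C^{k+1}=\arg\min_{z\in\mathcal Z}\Big\{\langle g_C^k,z\rangle+\psi_{e,C}(z)+\frac{\|z-z_C^k\|^2}{2\eta_C}\Big\}.$$
The leaf's point $z_C$ on this time interval is defined to be $z_C^{k+1}$.
3. At each multiple of $1/K_e$, the lower and upper endpoints of $e$ exchange the time averages $z^+,z^-$ of their points since the previous update. They set $p_e\leftarrow(z^++z^-)/2$ and $s_e\leftarrow s_e+(z^+-z^-)/2$.

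Output $\hat z=\bar z_o$, where a bar denotes the time average over $(0,1]$.

Each minimization is a projection onto $\mathcal Z$. Step 3 is the consensus update of ADMM [Boyd et al., 2011].

**Theorem 1.** *Let Conditions 1 and 3 hold, and let $m\le d$ or $K\le T$.*

- *With $r\le\min\{\mathcal E,1\}R$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{gap}(\hat z)\lesssim MR\,\mathcal E.$$
- *If Condition 2 also holds and $\mathcal E\le1$, a restarted version with $O(K+D\log(2/\mathcal E))$ rounds and $O(T)$ calls per node satisfies*
$$\mathbb E\|\hat z-z^\star\|^2\lesssim (M\mathcal E/\mu)^2.$$

*Without the assumption on $m$ and $K$, the same holds with $\mathcal E+T^{-1/2}$ in place of $\mathcal E$.*

*Proof.* The assumption on $m$ and $K$ gives $\kappa(C)\ge T^{-1/2}$ for all $C$. It is used only through the resulting bound $\mathcal E\ge T^{-1/2}$.

**Convex and concave.** Fix $u=(u_x,u_y)\in\mathcal Z$. Let $A_{e,\nu}$ be the time average of $\langle\nabla\psi_{e,\nu}(z_\nu),u-z_\nu\rangle$.

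Consider one period of an edge, with old state $(p,s)$ and new state $(p',s')$. Put $\delta=(z^+-z^-)/2$. The averaged expression is concave in $z_\nu$, so its average is at most its value at $z^\pm$. For any vector $\varsigma$, the sum of these two values and $\langle\varsigma,z^+-z^-\rangle$ equals

$$2\langle p'-p,u-p'\rangle-2\|\delta\|^2+2\langle\varsigma-s,\delta\rangle .$$

This is at most $\|u-p\|^2-\|u-p'\|^2+\|\varsigma-s\|^2-\|\varsigma-s'\|^2$. Telescoping and maximizing over $\|\varsigma\|\le2$, we get for $e=\{\nu,\nu'\}$

$$A_{e,\nu}+A_{e,\nu'}+2\|\bar z_\nu-\bar z_{\nu'}\|\le(\|u\|^2+4)/K_e. \tag{7}$$

At a network vertex, optimality in step 1 gives

$$0\le\sum_{e\ni\nu}\omega_eA_{e,\nu}. \tag{8}$$

For a cluster, let $\tilde f_C$ and $F_C$ be the averages over its members, and put $\Gamma_C(z)=\tilde f_C(x,u_y)-\tilde f_C(u_x,y)$. This function is convex and $2$-Lipschitz, and $\Gamma_C(z)\le\langle F_C(z),z-u\rangle$. We drop the index $C$ and write $\zeta^k=F(z^k)-g^k$. Optimality in step 2 and the bound $\Gamma(z^{k+1})\le\Gamma(z^k)+2\|z^{k+1}-z^k\|$ give

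$$\Gamma(z^{k+1})\le\langle\nabla\psi(z^{k+1}),u-z^{k+1}\rangle+\frac{\|u-z^k\|^2-\|u-z^{k+1}\|^2}{2\eta}+\frac\eta2(\|g^k\|+2)^2+\langle\zeta^k,z^k-u\rangle .$$

The $\zeta^k$ are martingale differences, and $\mathbb E\|g^k\|^2\lesssim\sigma^2$ by Lemma 1. Average over $k$ and use $-\langle\sum\zeta^k,u\rangle\le\frac{\|u\|^2}{2\eta}+\frac\eta2\|\sum\zeta^k\|^2$. This yields

$$\Gamma_C(\bar z_C)\le A_{e,C}+\frac{\sigma_C}{\sqrt{n_C}}\|u\|^2+\Xi_C,\qquad \mathbb E\,\Xi_C\lesssim\frac{\sigma_C}{\sqrt{n_C}}\lesssim\kappa(C)+T^{-1/2}, \tag{9}$$

where $\Xi_C$ does not depend on $u$.

The triangle inequality along the tree gives

$$\sum_C\omega_C\Gamma_C(\hat z)\le\sum_C\omega_C\Gamma_C(\bar z_C)+2\sum_{e=\{\nu,\nu'\}}\omega_e\|\bar z_\nu-\bar z_{\nu'}\|.$$

Insert (9), add (8) for all network vertices, and apply (7) to every edge. By (6), $\tau_C\le K$ and $\bar D\ge1/2$, we have $\sum_e\omega_e/K_e\lesssim\mathcal E$. Removing the smoothing costs $2r$. Hence, simultaneously for all $u\in\mathcal Z$,

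$$f(\hat x,u_y)-f(u_x,\hat y)\le O(\mathcal E)\|u\|^2+\Xi,\qquad\mathbb E\,\Xi\lesssim\mathcal E, \tag{10}$$

with $\Xi$ not depending on $u$. The first claim follows because $\|u\|\le1$. The derivation of (10) did not use this bound.

**Strongly convex and strongly concave.** For $z\in\mathcal Z$,

$$\tfrac\mu2\|z-z^\star\|^2\le f(x,y^\star)-f(x^\star,y)\le2M\|z-z^\star\|. \tag{11}$$

Let $J=\lceil\log_2(1/\mathcal E)\rceil$ and $R_j=c\,2^{J-j}M\mathcal E/\mu$, where $c\ge4$ is a large constant. By (11), the point $\hat z_0=0$ is within $R_0$ of $z^\star$.

Stage $j=1,\dots,J$ runs Algorithm 1 with origin $\hat z_{j-1}$, unit of length $R_{j-1}$ and sufficiently small $r$. It then broadcasts its output $\hat z_j$. Its budgets are $2^{j-J}K$ and $2^{j-J}T$, raised if necessary to the smallest admissible values. The rate in (10) is then at most $2^{J-j}\mathcal E$.

If $\mathbb E\|\hat z_{j-1}-z^\star\|^2\le R_{j-1}^2$, then (10) at $z^\star$ and (11) give

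$$\mathbb E\|\hat z_j-z^\star\|^2\lesssim2^{J-j}\mathcal EMR_{j-1}/\mu=2R_j^2/c.$$

The induction closes for large $c$. Summing the budgets finishes the proof. □

### Centralized case

On a star, every cluster is a singleton or has radius one. Therefore

$$\mathcal E\asymp\frac1K+\min\Big\{\frac1{\sqrt K}+\sqrt{\frac d{mT}},\ \sqrt{\frac dT}\Big\}. \tag{12}$$

### Decentralized case

On a cubic grid of fixed dimension $q$, a ball of radius $\tau\ge1$ has $O(\min\{m,\tau^q\})$ nodes. Partitions into boxes attain this size. Optimizing over $\tau$ gives, with constants depending on $q$,

$$\mathcal E\asymp\frac{m^{1/q}}K+\min\Big\{\Big(\frac d{TK^q}\Big)^{\frac1{2q+2}}+\sqrt{\frac d{mT}},\ \sqrt{\frac dT}\Big\}.$$

For example, take a path with $m\asymp\varepsilon^{-2}$, $K\asymp\varepsilon^{-3}$ and $T\asymp d/\varepsilon$. Then $\mathcal E\asymp\varepsilon$, whereas both (2) and (3) are of order $\sqrt\varepsilon$.

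## Lower bound

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Fix any connected network, let $d_x=d_y$ and $\ell=\ln(dmT)$, and suppose that $c_0\ell^{14}/d\le\mathcal E^6\le1$. Then for every randomized $(K,T)$-algorithm there is a problem on a product of two balls, satisfying Conditions 1 and 3, for which*

$$\mathbb E\operatorname{gap}(\hat z)\gtrsim MR\,\mathcal E/\ell^{5/2}.$$

In particular, by (12), centralized methods need $K+T/d=\tilde\Omega((MR/\varepsilon)^2)$ in high dimension.

The hard function hides a chain of directions. Reaching correlation $\eta$ with one of them takes about $\eta^2d$ bits. We arrange that a query with this correlation sees the next direction only through an $O(\eta)$-Lipschitz term. An unbiased oracle can omit such a term from all but an $\eta^2$ fraction of its answers.

### The hard function

The construction uses the tilted coordinates of [Nemirovski, 1994] and a penalty inspired by the wall function of [Bubeck et al., 2019].

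Let $v_1,\dots,v_N\in\mathbb R^{d/2}$ be orthonormal. Put $\gamma=1/(4N)$ and

$$a_i(x)=\langle v_i,x\rangle+i\gamma,\qquad \rho_k(x)=\operatorname{dist}(x,\operatorname{span}\{v_1,\dots,v_k\}),\qquad x^\circ=\sum_{i=1}^Nv_i.$$

For $0\le k\le N$, define

$$W_k(x)=\max\big\{\langle g,x\rangle-\tfrac12\|g\|^2:\ \|g\|\le1,\ \langle g,v_i\rangle\le\gamma\text{ for }i\le k\big\}.$$

This function is convex, nonnegative and $1$-Lipschitz, and its gradient is the maximizer. Directly from the definition,

$$W_k(x)\ge\rho_k(x)-\tfrac12,\qquad W_k(x)\ge-\langle v_i,x\rangle-\tfrac12\ \text{ for all } i,\qquad W_N(x^\circ)\le\tfrac14. \tag{13}$$

On the set $U=\{1\ge u_0\ge\dots\ge u_k\ge-5\}$, consider the antisymmetric function

$$G_k(u,w)=w_0-u_0+\sum_{i=1}^k(u_{i-1}w_i-u_iw_{i-1})+\Phi(u_k,w_k),\qquad\Phi(\alpha,\beta)=(\alpha-\beta)\min\{\alpha,\beta\}.$$

For $a,b\in\mathbb R^k$ and $s,t\in\mathbb R$, let

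$$u_i(a,s)=\max\{-5,\min\{1,3-s,a_1,\dots,a_i\}\},\qquad 0\le i\le k,$$

$$H_k(a,s;b,t)=G_k(u(a,s),u(b,t))+24(s-8)_+-24(t-8)_+.$$

Let $\bar H_k(a,s;b,t)$ be the average of $H_k(a,s+\sigma;b,t+\sigma')$ over $\sigma,\sigma'\in[0,1]$. Finally, put

$$\varphi_k(x,y)=\bar H_k\big(a(x),2W_k(x);a(y),2W_k(y)\big).$$

The function $\varphi_k$ is antisymmetric and depends only on $v_1,\dots,v_k$.

**Lemma 2.**

1. *Each $\varphi_k$ is convex-concave and $O(1)$-Lipschitz.*
2. *If $\langle v_N,x\rangle\le1/4$, then $\varphi_N(x,x^\circ)-\varphi_N(x^\circ,y)\ge1/4$ for all $y$.*
3. *If $k\ge1$ and $|\langle v_i,x\rangle|,|\langle v_i,y\rangle|\le\gamma/2$ for all $i\ge k$, then $\varphi_N(x,y)=\varphi_k(x,y)$.*

*Proof.* 1. With the convention $w_{-1}=1$,

$$\partial_{u_i}G_k=w_{i+1}-w_{i-1}\quad(i<k),\qquad\partial_{u_k}G_k=w_k-w_{k-1}-2(w_k-u_k)_+.$$

So on $U\times U$ the function $G_k$ is convex and nonincreasing in $u$, and $\|\nabla_uG_k\|_1\le24$. Hence $H_k$ is $O(1)$-Lipschitz in the maximum norm, which proves the Lipschitz claim.

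By (13), only arguments in the convex set $\mathcal O=\{(a,s):a_i\ge-(s+1)/2\text{ for all }i\}$ occur. This set is closed under increasing $s$. Fix $(b,t)$ and consider two overlapping parts of $\mathcal O$.

- For $s<8$, the truncation at $-5$ is inactive. Every $u_i$ is then concave in $(a,s)$ and nonincreasing in $s$. So $H_k$ is convex, and nondecreasing in $s$.
- For $s>7$, we have $3-s\le a_i$, so all $u_i$ equal $\max\{-5,3-s\}$. Then $H_k$ depends on $s$ alone. It is convex with slope in $[0,24]$ on $(7,8)$, and has slope $24$ afterwards.

Convexity is a local property, so $H_k$ is convex and nondecreasing in $s$ on $\mathcal O$. As $W_k$ is convex, so is $\varphi_k(\cdot,y)$. Antisymmetry gives concavity in $y$.

2. By (13), the sequence $u$ associated with $x^\circ$ is $\mathbf 1$. A direct computation gives $G_N(u,\mathbf 1)=(1-u_N)^2$. Thus $\varphi_N(x^\circ,y)\le0$ for all $y$. If $\langle v_N,x\rangle\le1/4$, the sequence of $x$ has $u_N\le1/2$, so $\varphi_N(x,x^\circ)\ge1/4$.

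3. The maximizer $g$ in $W_k(x)$ satisfies the optimality condition

$$x-\theta g\in\operatorname{span}\{v_1,\dots,v_k\},\qquad\theta\ge1, \tag{14}$$

where $\theta-1$ is the multiplier of the constraint $\frac12\|g\|^2\le\frac12$. Hence $\langle g,v_i\rangle\le\gamma$ for $i>k$, and $W_N(x)=W_k(x)$. Also $a_i(x)\ge a_k(x)$ for $i>k$, so $u_i=u_k$. The same holds for $y$. The additional terms of $G_N$ therefore vanish. □

The next lemma is the key property.

**Lemma 3.** *Let $k\ge2$, $\eta>0$, $\bar\rho=\max\{1,\rho_{k-1}\}$ and*

$$\mathcal A=\{x:\ |\langle v_{k-1},x\rangle|,\ |\langle v_k,x\rangle|\le\eta\bar\rho(x)\}.$$

*Then $\varphi_k-\varphi_{k-1}$ is $O(\eta)$-Lipschitz on $\mathcal A\times\mathcal A$.*

*Proof.* By Lemma 2 we may assume $\eta\le1/2$. We first replace $H_{k-1}$ by $H_k$, and then $W_{k-1}$ by $W_k$.

**Adding a coordinate.** Fix $\sigma,\sigma'$, and let $u,w$ be the sequences of $x,y$ formed with $W_{k-1}$. Then $H_k-H_{k-1}$ equals

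$$\mathcal D=u_{k-1}w_k-u_kw_{k-1}+\Phi(u_k,w_k)-\Phi(u_{k-1},w_{k-1}).$$

Put $I=[k\gamma-5\eta,k\gamma+5\eta]$. If $\bar\rho(x)\ge5$, then $u_{k-1}=u_k=-5$ by (13). Otherwise $u_{k-1}\le\max I$ and $a_k(x)\in I$. In both cases, either $u_{k-1}=u_k\le\min I$ or both numbers lie in $I$. The same alternative holds for $w$.

If the first option holds for $u$ or for $w$, substitution gives $\mathcal D=0$, both before and after the four arguments are projected onto $I$. So this projection never changes $\mathcal D$.

The function $\mathcal D$ is continuous and piecewise a quadratic form. It is unchanged when a common constant is added to its arguments, so it is $O(\eta)$-Lipschitz on $I^4$. The projected arguments are $O(1)$-Lipschitz in $(x,y)$. Averaging over $\sigma,\sigma'$ preserves the resulting bound.

**Comparing the penalties.** Put $\delta=W_{k-1}-W_k\ge0$. For any $x$, let $\alpha=\langle v_k,x\rangle$, and take $g,\theta$ from (14) for $W_{k-1}$. Then $\theta\ge\bar\rho(x)$.

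The point $g-(\alpha/\theta)v_k$ is feasible for $W_k$, which gives $\delta\le\alpha^2/\theta$. The Lagrangian for $W_{k-1}$ is $\theta$-strongly concave, which gives $\frac\theta2\|\nabla\delta\|^2\le\delta$. Thus

$$\delta(x)\le\alpha^2/\bar\rho(x),\qquad\|\nabla\delta(x)\|\le\sqrt2\,|\alpha|/\bar\rho(x). \tag{15}$$

Let $x,x'\in\mathcal A$. If $\|x-x'\|\le\bar\rho(x)/2$, then $|\alpha|/\bar\rho\le3\eta$ along the segment between them. Otherwise $\bar\rho(x),\bar\rho(x')\le3\|x-x'\|$, so $|\delta(x)-\delta(x')|\le3\eta^2\|x-x'\|$. By (15), $\delta$ is therefore $5\eta$-Lipschitz on $\mathcal A$.

**Replacing the penalty.** The derivative $\partial_s\bar H_k$ is an average of differences $H_k(a,s+1;\cdot)-H_k(a,s;\cdot)$. It is bounded and $O(1)$-Lipschitz, and it equals $24$ for $s\ge8$. Replacing $W_{k-1}(x)$ by $W_k(x)$ thus changes the function by $-2\delta(x)E(x,y)$. Here $E$ is bounded and $O(1)$-Lipschitz, and $E=24$ when $W_k(x)\ge4$.

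If $x\in\mathcal A$ and $W_k(x)<4$, then $\rho_k(x)<9/2$. In that case $\bar\rho(x)\le9$ and $\delta(x)\le5\eta$. Hence, on $\mathcal A\times\mathcal A$,

$$\delta E=24\,\delta+\min\{\delta,5\eta\}\,(E-24),$$

which is $O(\eta)$-Lipschitz. The replacement in $y$ is symmetric. □

### Proof of Theorem 2

In both cases below, the frame $v_1,\dots,v_N$ is uniformly random, with $N\le d/4$. We take $\mathcal X=\mathcal Y$ to be the ball of radius $\sqrt N$ and rescale at the end. Queries then have norm at most $3\sqrt N$. It suffices to bound the gap on average over the frame.

Given $v_1,\dots,v_{k-1}$, the standard spherical cap bound gives, for any fixed $x$,

$$\mathbb P\big(|\langle v_k,x\rangle|>\eta\rho_{k-1}(x)\big)\le2\exp(-\eta^2d/8). \tag{16}$$

**Case 1: $\mathcal P\ge\mathcal E/2$.**

*Choice of nodes.* For a nonempty set $S$ of nodes, put $\kappa_S=\min_{\emptyset\ne C\subseteq S}\kappa(C)$. Build a partition by repeatedly removing a minimizing $C$ from the remaining set $S$. The ratios $|C|/|S|$ sum to at most $1+\ln m$, so

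$$\mathcal P\le(1+\ln m)\max_S\frac{|S|}m\kappa_S.$$

If the maximizer has $\kappa_S>2$, then $\kappa_S\le\kappa(S)\le1+\sqrt{d/(|S|T)}$ implies $\frac{|S|}m\kappa_S\le2\sqrt{d/(mT)}$. In that case we replace $S$ by the set of all nodes, for which $\sqrt{d/(mT)}\le\kappa_S\le\mathcal P\le1$. Either way,

$$\kappa_S\le2,\qquad\frac{|S|}m\kappa_S\gtrsim\frac{\mathcal E}\ell. \tag{17}$$

Nodes in $S$ receive $\varphi_N$. The other nodes receive the zero function with an exact oracle.

*Epochs.* Let $\tau=\lfloor K\kappa_S^2/4\rfloor$. By the definition of $\kappa_S$, every ball of radius $\tau$ contains at most $V=4d/(T\kappa_S^2)$ nodes of $S$. Put $\Lambda=c_1\ell$, with a large constant $c_1$, and $h=\lceil d/(\Lambda V)\rceil$.

Cut the sequence of call times at every $(\tau+1)$-th round and after every $h$-th call time. The number $J\le T$ of resulting nonempty epochs satisfies

$$J\le1+\frac K{\tau+1}+\frac Th\lesssim\frac{\ell}{\kappa_S^2}.$$

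The *past* of a call is the set of earlier calls of its epoch whose answers can reach it through the network. It contains at most $(h-1)V\le d/\Lambda$ calls made by nodes of $S$.

Let $L$ be the least positive integer with $2^L\ge24(JL+1)^{3/2}$, and put $N=JL+1$. Then $L\lesssim\ell$, $N\lesssim\ell^4/\mathcal E^2$ and $4^L\lesssim N^3$. The dimension assumption gives

$$4^{-L}d\ge c_2\ell^2, \tag{18}$$

where $c_2$ can be made arbitrarily large by choosing $c_0$ after $c_1$.

*The oracle.* Associate the values $j=0,L,\dots,(J-1)L$ with the successive epochs. Define

$$\mathcal A_j=\big\{x:\ \|x\|\le3\sqrt N,\ \ |\langle v_{j+i},x\rangle|\le2^{-\min\{i,L\}}\rho_{j+i-1}(x)\text{ for }1\le i\le N-j\big\}.$$

Let $\Delta_i=\varphi_{j+i}-\varphi_{j+i-1}$ for $1\le i\le L$. Since $2^{-L}\cdot3\sqrt N\le\gamma/2$, Lemma 2 gives $\varphi_N=\varphi_j+\sum_{i\le L}\Delta_i$ on $\mathcal A_j^2$.

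For $i\ge2$, the set $\mathcal A_j$ lies in the set of Lemma 3 with $k=j+i$ and $\eta=2^{2-i}$, because $\rho_{k-2}\le2\rho_{k-1}$ on $\mathcal A_j$. So $\Delta_i$ is $O(2^{-i})$-Lipschitz on $\mathcal A_j^2$. For $i=1$ this follows from Lemma 2. Let $\tilde\Delta_i$ be its McShane extension from $\mathcal A_j^2$ to $\mathbb R^d$, which has the same Lipschitz constant.

We hide these terms with Bernoulli variables, as in [Arjevani et al., 2023]. Take independent $\beta_i\sim\operatorname{Bernoulli}(4^{-i})$, $\xi_0\sim\mathcal N(0,1)$ and $\xi_1\sim\mathcal N(0,I_d/d)$. During the epoch, nodes of $S$ use the sample function

$$\varphi_N(z)+\sum_{i=1}^L(4^i\beta_i-1)\tilde\Delta_i(z)+\xi_0+\langle\xi_1,z\rangle.$$

It is unbiased. The independent variables $2^{-i}|4^i\beta_i-1|$ have means at most $2^{1-i}$ and second moments at most one, so $\mathbb EM(\xi)^2\lesssim L$. On $\mathcal A_j^2$ the sample function coincides with

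$$\Big[\varphi_j(z)+\sum_{i=1}^L4^i\beta_i\Delta_i(z)\Big]+\xi_0+\langle\xi_1,z\rangle. \tag{19}$$

Call a run *good* if every query lies in the set $\mathcal A_j^2$ of its epoch and $\langle v_N,\hat x\rangle\le1/4$. Until the first query outside these sets, the true run agrees with the run answered everywhere by (19). So both are good with the same probability, and we study the latter.

*Rounding.* We may assume $z\ne z'$ in every call. Its answer is equivalent to a pair: the value at $z$ and the difference quotient between $z$ and $z'$. Round the contribution of the bracket in (19) to this pair, to precision $\epsilon_0=1/(10dmT)$.

This has the same effect as shifting $\xi_1$ by a vector of norm at most $\epsilon_0$ and $\xi_0$ by at most $\epsilon_0(1+\|z\|)$. It changes the law of one answer by at most $\epsilon_0d$ in total variation. So it changes the probability of a good run by at most $1/10$.

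Since $\varphi_k(0,0)=0$, the rounded entries are $O(4^L\sqrt N)=O(d^2)$. For large $c_1$, a rounded pair therefore takes at most $\exp(\Lambda/48)$ values.

*Counting.* A call of a node in $S$ is *$i$-informative* if $\beta_{i'}=1$ for some $i'\ge i$. This has probability at most $\frac43\,4^{-i}$. By the Chernoff bound and (18), with probability at least $0.99$ the past of every call contains at most $3\cdot4^{-i}d/\Lambda$ such calls, for every $i\le L$. Fix Bernoulli variables with this property, all Gaussian variables, and the randomness of the algorithm.

Consider a call in the epoch with index $j$, and condition on $v_1,\dots,v_{j+i-1}$. All answers from earlier epochs are then determined. In the current epoch, an answer that is not $i$-informative is determined by its query. So the query under consideration is determined by the rounded pairs of the $i$-informative calls in its past.

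For $i\le L$, the query thus belongs to a fixed list of at most $\exp(4^{-i}d/16)$ candidates. For $i>L$ it is completely determined. Apply (16) to the four vectors $x,y,x',y'$ of each candidate. The $i$-th constraint of $\mathcal A_j$ fails with probability at most $8\exp(-4^{-L}d/16)$.

The output is determined by $v_1,\dots,v_{N-1}$, so (16) applies to it as well. By (18) and a union bound over at most $mTN+1$ events, the rounded run is good with probability at least $0.9$. Hence the true run is good with probability at least $0.8$.

*Conclusion.* By Lemma 2, a good run has gap at least $|S|/(4m)$. Rescaling to radius $R$ and constant $M$ multiplies the gap by a factor of order $MR/\sqrt{LN}\gtrsim MR\,\kappa_S/\ell^{3/2}$. Now (17) gives the claim.

**Case 2: $\bar D/K\ge\mathcal E/2$.**

This case uses the standard alternating chain [Arjevani, Shamir, 2015; Woodworth, Srebro, 2016; Scaman et al., 2018].

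We need the following form of Bourgain's theorem [Bourgain, 1985; Linial, London, Rabinovich, 1995]. Every $m$-point metric space has a random $1$-Lipschitz real function $\phi$ with $\mathbb E|\phi(i)-\phi(i')|\gtrsim\operatorname{dist}(i,i')/\log m$ for all $i,i'$.

Fix a realization with $\sum_{i,i'}|\phi(i)-\phi(i')|\gtrsim m^2\bar D/\ell$. Let $t_k$ be its $k$-th largest value minus its $k$-th smallest value. The last sum is at most $2m\sum_{k\le m/2}t_k$, so some $k$ has $kt_k\gtrsim m\bar D/\ell^2$. We obtain two sets of $k$ nodes whose distance $\Delta\ge t_k$ satisfies $k\Delta/m\gtrsim\bar D/\ell^2$.

Take $N=\lfloor K/\Delta\rfloor+2\lesssim\ell^2/\mathcal E$. Put $x_0=1$, $x_i=\langle v_i,x\rangle$ and $h_i(x)=(x_{i-1}-x_i-\gamma)_+$ for $1\le i\le N$. Nodes of the first set hold the sum of the odd $h_i$, and nodes of the second hold the sum of the even $h_i$. All other nodes hold zero, and the oracles are exact.

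These convex functions are $\sqrt N$-Lipschitz and vanish at $x^\circ$. If $x_N\le1/4$, then $\sum_ih_i(x)\ge1/2$.

Consider the run in which, after $t$ rounds, the answers include only the terms with $i\le q:=1+\lfloor t/\Delta\rfloor$. No answer so far involves $v_{q+1},\dots,v_N$. Answers involving $v_q$ have not yet reached the set that holds $h_{q+1}$. So whenever $v_i$ appears in an omitted term, the query is determined by $v_1,\dots,v_{i-1}$ and the algorithm's randomness.

By (16) and the dimension assumption, with probability at least $1/2$ all these coordinates are at most $\gamma/2$ in absolute value, and $\hat x_N\le1/4$. The omitted terms then vanish, so this run is the true one. After rescaling,

$$\mathbb E\operatorname{gap}(\hat z)\gtrsim\frac km\cdot\frac{MR}N\gtrsim\frac{MR\,\bar D}{K\ell^2}.\qquad\square$$

## Discussion and future work

Theorems 1 and 2 identify (4), up to logarithms, as the optimal error for problem (1) in high dimension. On centralized networks, the better of minibatching and sliding is already optimal. On paths and grids both can be polynomially suboptimal, and clustering closes the gap.

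Both theorems are Euclidean. The lower bound concerns the convex-concave case and requires $d\gtrsim\mathcal E^{-6}$ up to logarithms. Its oracle changes law between epochs, and its sample functions need not be convex-concave. Condition 3 permits both, and the bounds (2), (3) and Theorem 1 hold under it. We have not proved the lower bound on $\mathcal P$ for identically distributed samples or for exact function values.
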